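\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\X{\mathcal{X}}\def\Y{\mathcal{Y}}\def\Z{\mathcal{Z}}
\def\W{\mathcal{W}}\def\V{\mathcal{V}}\def\D{\mathcal{D}}
\def\E{\mathbb{E}}\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}\def\cI{\mathcal{I}}\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}\def\cN{\mathcal{N}}\def\cS{\mathcal{S}}
\def\CDI{\mathbb{C}_{DI}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Deterministic Identification Over Channels With Memory, Without Mixing or Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
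\maketitle

\begin{abstract}
Salariseddigh, Pereg, Boche and Deppe proved that the deterministic identification (DI) capacity of a discrete memoryless channel with an input constraint is the largest input entropy, once letters with identical rows are merged. We extend this theorem to two classes of channels with memory and a finite input alphabet, assuming neither mixing nor ergodicity. The first class contains every finite-state channel with finite alphabets and unknown initial state, and every family of such channels with common alphabets and a bounded number of states. Here the DI capacity is a regularized max--min entropy of the rows of the block channel matrix, and the strong converse holds. The second class consists of the stationary channels with fading input memory. Here the DI capacity equals the best rate of codes whose words are merely pairwise distinguishable. If the channel is memoryless given a stationary state process that is independent of the input, this is again a max--min row entropy, but the strong converse can fail. The formulas are multi-letter, and it is undecidable whether a four-state channel has full DI capacity. Single-letter expressions follow for compound memoryless channels and for Gaussian channels with a finite constellation and bounded nonnegative quasi-periodic fading.
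\end{abstract}

\section{Introduction}
A receiver in Shannon's model \cite{S48} has to recover the transmitted message. In the identification model of Ahlswede and Dueck \cite{AD89}, it has one message in mind and only has to decide whether this was the one sent. The task is natural for alarms and other event-triggered systems. With a randomized encoder, the number of identifiable messages is doubly exponential in the block length. Without randomization, and with a finite input alphabet, it is at most exponential, but the rate can be far above the transmission capacity.

J\'aJ\'a \cite{J85} found that a binary symmetric channel with distinct rows has deterministic identification (DI) capacity one. Ahlswede and Dueck \cite{AD89} stated that the DI capacity of a discrete memoryless channel (DMC) is the logarithm of the number of distinct rows of its matrix, and Ahlswede and Cai \cite{AN99} gave a formula for compound memoryless channels. Salariseddigh, Pereg, Boche and Deppe \cite{SPBD} supplied a full proof for the DMC and allowed an input constraint. If $[x]_W$ denotes the set of letters with the same row as $x$, their theorem reads
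\begin{align}
\CDI(\W)=\max_{P:\ \E\phi(X)\le A}H([X]_W). \label{eq:dmc}
\end{align}
Its proof uses a typicality test, and hence a law of large numbers for the channel output.

In this paper, we determine the DI capacity of channels that have memory and need not obey any law of large numbers. Our main result, Theorem~\ref{th:main}, shows that every finite-state channel with finite alphabets and unknown initial state satisfies
\begin{align}
\CDI(\W)=\lim_{m\to\infty}\frac1m\ \max_{P:\ \E\phi^m(X^m)\le A}\ \min_{\pi}\ H\big([X^m]_{W^m_\pi}\big), \label{eq:intro}
\end{align}
where $W^m_\pi$ is the matrix of $m$ channel uses when the initial state has distribution $\pi$. The state may be hidden, driven by the input, periodic or decomposable. The theorem also covers arbitrary families of such channels with common alphabets and a bounded number of states. For a single state, \eqref{eq:intro} is \eqref{eq:dmc}. As in the memoryless case, it only matters which rows coincide, and not how far apart the others are.

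We then consider stationary channels with a finite input alphabet and fading input memory, whose output memory is unrestricted. Theorem~\ref{th:sep} shows that pairwise distinguishability of the codewords already determines the DI capacity. Theorem~\ref{th:driven} gives a row-entropy formula when the channel is memoryless given a stationary state process that is independent of the input.

Both parts face the same obstacle. Above the transmission capacity, the transmitted word need not be the most likely one, so the decoder cannot simply compare codewords. It needs an absolute threshold, and without mixing the correct threshold is random. In the first part, the decoder reads the threshold from pilot segments. These have random positions and the same distribution as the data, so the channel cannot treat them differently. In the second part, the decoder conditions on a bounded number of output blocks, chosen so that the others become nearly uncorrelated.

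\section{Definitions and Related Works}
\subsection{Notation}
Logarithms and information quantities are in base $2$, and $[\![M]\!]=\{1,\dots,M\}$. We write $\|\cdot\|$ for the Euclidean norm and $d_{TV}(Q,Q')=\sup_{\cB}|Q(\cB)-Q'(\cB)|$. The Bhattacharyya coefficient $B(p,q)=\sum_y\sqrt{p(y)q(y)}$ of two probability vectors satisfies $\|p-q\|\le\|p-q\|_1\le2\sqrt{1-B(p,q)^2}$. Hence
\begin{align}
\|p-q\|\ge\epsilon\quad\Longrightarrow\quad B(p,q)\le2^{-\epsilon^2/8}. \label{eq:bhat}
\end{align}

\subsection{Channel Description}
The input alphabet $\X$ is finite throughout. A cost function $\phi:\X\to[0,\infty)$ is given, and $\phi^n(x^n)=\frac1n\sum_t\phi(x_t)$. We fix a cheapest letter $x_\circ$ and a constraint $A>\phi(x_\circ)$. Taking $A$ large removes the constraint.

A \emph{state channel} $\W$ has a finite output alphabet $\Y$, a measurable state space $\cS$, and a kernel $W(y,ds'|x,s)$. From the current input and state, the kernel produces the output and the next state. Let $W^n_\pi(y^n|x^n)$ be the output law when the initial state has distribution $\pi$, and write $W^n_s$ if $\pi$ is concentrated at $s$. For words of lengths $a$ and $b$,
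\begin{align}
W_\pi^{a+b}(yy'|xx')=W_\pi^a(y|x)\,W^b_{\pi'}(y'|x'), \label{eq:chain}
\end{align}
where $\pi'$ is the conditional law of the state after input $x$ and output $y$. It is chosen arbitrarily if $W^a_\pi(y|x)=0$. A \emph{finite-state channel} is a state channel with finite $\cS$ \cite{G68}.

\begin{definition}
A state channel is \emph{dominated} if there are distributions $\mu_n$ on $\cS$ and numbers $\Gamma_n=2^{o(n)}$ such that
\begin{align}
W^n_s(y^n|x^n)\le\Gamma_n\,W^n_{\mu_n}(y^n|x^n)\qquad\text{for all }s,x^n,y^n. \label{eq:dom}
\end{align}
\end{definition}

This condition limits how much there is to know about the initial state. It does not ask the channel ever to forget that state.

\begin{lemma}\label{lem:dom}
Every finite-state channel is dominated. So is every family $\{W_\theta\}$ of finite-state channels with common alphabets and $d$ states, regarded as one channel with state $(\theta,s)$ in which $\theta$ never changes.
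\end{lemma}

The proof is in Appendix~\ref{app:dom}. Stationary channels are defined in Section~\ref{sec:stat}.

\subsection{Coding}
\begin{definition}\label{def:code}
An $(M,n,\lambda_1,\lambda_2)$ DI code consists of words $u_i\in\X^n$ with $\phi^n(u_i)\le A$ and sets $\D_i\subseteq\Y^n$, $i\in[\![M]\!]$, such that
\begin{align}
W^n_s(\D_i^c|u_i)\le\lambda_1,\qquad W^n_s(\D_j|u_i)\le\lambda_2 \label{eq:errors}
\end{align}
for all $i$, all $j\ne i$, and every initial state $s$. These are the errors of type I and type II. A rate $R\ge0$ is \emph{$(\lambda_1,\lambda_2)$-achievable} if such codes with $M\ge2^{nR}$ exist for all large $n$. The DI capacity $\CDI(\W)$ is the supremum of the rates that are $(\lambda_1,\lambda_2)$-achievable for all $\lambda_1,\lambda_2>0$.
\end{definition}

\subsection{Related Work}
The result that we extend is the following.

\begin{theorem}[see \cite{SPBD}]\label{th:source}
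The DI capacity of a DMC under the input constraint $A$ is given by \eqref{eq:dmc}.
\end{theorem}

Much of the subsequent work concerns continuous inputs, where $\log M$ has order $n\log n$. Colomer, Deppe, Boche and Winter bounded the capacity in this scale in terms of a Minkowski dimension \cite{CDBW1}, and showed that it equals $\frac12$ for the Gaussian, Bernoulli and Poisson channels \cite{CDBW2,CDBW3}. Memory has been treated in that scale for additive Gaussian noise \cite{HB26} and for Gaussian channels with intersymbol interference \cite{SD26}. Our results concern finite input alphabets and the exponential scale. There, Liu et al.\ \cite{L26} refined Theorem~\ref{th:source} for the binary symmetric channel. The closest results for non-ergodic channels are the compound formula of \cite{AN99} and the capacity of QPSK under block fading found by Li et al.\ \cite{L22}. In both, the channel is memoryless given a constant parameter.

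The max--min form of \eqref{eq:intro} parallels the transmission formulas of Gallager \cite{G68} and of Lapidoth and Telatar \cite{LT98}. Domination by a single mixture is a standard tool of universal coding \cite{Sh87}, and a related condition is used for universal decoding in \cite{FL98}.

\section{Main Results -- State Channels}
\subsection{Channel Reduction}
For a DMC, letters with equal rows can be merged once and for all \cite{SPBD}. With memory, whole words have to be merged, and the result depends on the distribution of the state.

\begin{definition}
For a channel $V$ with input set $\X^m$, the \emph{row class} of a word $w$ is $[w]_V=\{w':V(\cdot|w')=V(\cdot|w)\}$. The \emph{row entropy} of a set $\V$ of such channels is
\begin{align}
\mathsf H(\V)=\max_{P:\ \E\phi^m(X^m)\le A}\ \min_{V\in\V}\ H\big([X^m]_V\big),\qquad X^m\sim P.
\end{align}
\end{definition}

Since $\X^m$ has finitely many partitions, the minimum is attained and is continuous in $P$. By mixing $P$ with the constant word $x_\circ\cdots x_\circ$, the maximum can therefore be approached with $\E\phi^m(X^m)<A$.

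For a state channel, let $\V_m$ be the closure of the set of all matrices $W^m_\pi$. For a finite-state channel, this set is already closed.

\subsection{Capacity Theorem}
Define $\mathsf C(\W)=\sup_{m\ge1}\frac1m\mathsf H(\V_m)$.

\begin{theorem}\label{th:main}
Let $\W$ be a dominated state channel with finite alphabets and unknown initial state, and let $A>\min_x\phi(x)$. Then
\begin{align}
\CDI(\W)=\mathsf C(\W)=\lim_{m\to\infty}\frac1m\mathsf H(\V_m).
\end{align}
At every rate below $\mathsf C(\W)$, both error probabilities can be made exponentially small in $n$. Every $(M,n,\lambda_1,\lambda_2)$ DI code with $\lambda_1+\lambda_2<1$ has $M\le2^{n\mathsf C(\W)}$.
\end{theorem}

Subsections~\ref{sub:ach} and~\ref{sub:conv} contain the proof. The next corollary, proved in Appendix~\ref{app:comp}, is the formula of \cite{AN99} with an input constraint added. For a family with one member, it is Theorem~\ref{th:source}.

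\begin{corollary}\label{cor:comp}
Let $\W$ be the compound channel formed by an arbitrary set of stochastic matrices from $\X$ to $\Y$, and let $\V$ be the closure of this set. Then
$\CDI(\W)=\max_{P:\,\E\phi(X)\le A}\min_{V\in\V}H([X]_V)$.
\end{corollary}

In general, no terminating procedure can replace the limit. This is shown in Appendix~\ref{app:und}.

\begin{proposition}\label{prop:und}
No algorithm decides, for a four-state channel with finite alphabets, rational transition probabilities and no input constraint, whether $\CDI(\W)=\log|\X|$.
\end{proposition}

\begin{example}
Take any family of $d$-state channels with binary input and output, and $\phi(x)=x$. Suppose that $\Pr(Y=1|x=1,s)-\Pr(Y=1|x=0,s)\ge c>0$ in every state of every member. The state transitions may be unknown, input-dependent and arbitrarily slow. Every matrix in $\V_1$ has distinct rows. Taking $m=1$, and using $H([X^m]_V)\le\sum_tH(X_t)$ for the upper bound, gives $\CDI(\W)=H_2(\min\{A,\frac12\})$, where $H_2$ is the binary entropy function.
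\end{example}

\begin{example}[Mixtures of states are needed]
Let $\cS=\Y=\{0,1\}$ and $\X=\{0,1,\#\}$, without constraint. On input $x\in\{0,1\}$, the output $y$ is a fair bit and the state becomes $s\oplus xy$. On input $\#$, the output is $s$ and the new state is a fair bit. From either initial state, the $2^{m-1}$ words in $\{0,1\}^{m-1}\times\{\#\}$ have distinct rows. From a uniform initial state, the state stays uniform and independent of the past outputs, so all rows are equal. Thus $\CDI(\W)=0$, although a minimum over states, as in Gallager's formula, would give at least $1$.
\end{example}

\begin{example}[Domination cannot be dropped]
Let $\X=\{0,1\}$, without constraint, and let the initial state be an infinite binary sequence. The channel erases its input as long as it agrees with this sequence, and is noiseless from the first disagreement on. Every word is erased completely from some initial state, so $\CDI(\W)=0$. However, for every $\pi$ a uniform input suffers less than one erasure on average. Hence $H([X^m]_{W_\pi^m})\ge I(X^m;Y^m)\ge m-1$ and $\mathsf C(\W)=1$.
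\end{example}

\subsection{Achievability Proof}\label{sub:ach}
We start with two lemmas that will be used again in Section~\ref{sec:stat}. Distinct rows can be arbitrarily close as $V$ varies. The first lemma restores a uniform gap by borrowing the row classes of another member of the set.

\begin{lemma}\label{lem:gap}
Let $\V$ be a set of channels from $\X^m$ to a measurable space, compact in the weakest topology that makes all maps $V\mapsto V(\cB|w)$ continuous. There are a finite quantizer of the output, a number $\epsilon\in(0,1)$, and a map $V\mapsto\widetilde V$ from $\V$ to $\V$ with the following property. If $\widehat V$ denotes $V$ followed by the quantizer, then for every vector $p$ the set
$\{w:\|\widehat V(\cdot|w)-p\|<\epsilon\}$
is contained in one row class of $\widetilde V$. For a finite output space, one may take $\widehat V=V$.
\end{lemma}

\begin{proof}
Fix $V_0\in\V$. For each pair $w,w'$ with different rows in $V_0$, choose a set $\cB$ with $V_0(\cB|w)>V_0(\cB|w')$. Choose $c(V_0)\in(0,1)$ smaller than all these differences. The channels $V$ for which all the corresponding differences $V(\cB|w)-V(\cB|w')$ exceed $c(V_0)$ form an open neighborhood of $V_0$.

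Take a finite subcover. Let $c$ be the least of its constants, and let $\widetilde V$ be the center of a member that contains $V$. Take a finite partition of the output space, with $D$ cells, such that all the sets $\cB$ used in the subcover are unions of cells. If $[w]_{\widetilde V}\ne[w']_{\widetilde V}$, then $\|\widehat V(\cdot|w)-\widehat V(\cdot|w')\|>c/\sqrt D$. So $\epsilon=c/(2\sqrt D)$ works.
\end{proof}

Given such a set $\V$, a distribution $P$ on $\X^m$, and $\eta\in(0,\frac14)$, put
\begin{align}
h=\min_{V\in\V}H([X^m]_V),\qquad b=\max_{w:P(w)>0}\log\frac1{P(w)},\qquad\beta=\frac{\eta}{\log(|\X|^m/\eta)}. \label{eq:par}
\end{align}
We only need the case $h>0$, in which $b>0$ as well.

\begin{lemma}\label{lem:count}
Let $(\cF_l)$ be a filtration and $\cL\subseteq[\![L]\!]$. For $l\in\cL$, let $X_l\sim P$ be $\cF_l$-measurable and independent of $\cF_{l-1}$. Let $\widetilde V_l\in\V$, and a subset $\cN_l$ of one of its row classes, be determined by $\cF_{l-1}$. Define
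\begin{align*}
\iota=\sum_{l\in\cL}\log\frac1{P([X_l]_{\widetilde V_l})},\qquad F=|\{l\in\cL:X_l\notin\cN_l\}|.
\end{align*}
Then, for every real $h'$,
\begin{align}
\Pr\big(\iota<|\cL|h-\eta L\big)&\le e^{-2\eta^2L/b^2},\label{eq:cnt1}\\
\Pr\big(\iota\ge Lh',\ F\le\beta L\big)&\le2^{-L(h'-3\eta)}.\label{eq:cnt2}
\end{align}
\end{lemma}

\begin{proof}
Each term of $\iota$ lies in $[0,b]$ and has conditional mean at least $h$. The Azuma--Hoeffding inequality gives \eqref{eq:cnt1}.

Let $\vartheta=\eta/|\X|^m$ and $\psi_l=\vartheta^{\mathbf 1\{X_l\notin\cN_l\}}/P([X_l]_{\widetilde V_l})$. The words in $\cN_l$ contribute at most $1$ to $\E(\psi_l|\cF_{l-1})$. The other words contribute at most $\vartheta$ per row class, hence at most $\eta$ in total. Therefore
\begin{align*}
\E\big(2^\iota\vartheta^F\big)=\E\prod_{l\in\cL}\psi_l\le(1+\eta)^L\le2^{2\eta L}.
\end{align*}
On the event in \eqref{eq:cnt2}, $2^\iota\vartheta^F\ge2^{L(h'-\eta)}$. Markov's inequality completes the proof.
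\end{proof}

Now fix $m$, take $\V=\V_m$, and fix $P$ with $\E\phi^m(X^m)<A$ and $h>0$. It suffices to achieve every rate below $h/m$. With $\epsilon$ from Lemma~\ref{lem:gap}, set
\begin{align*}
\delta=\beta\epsilon^2/32,\qquad h'=(1-2\eta)h-\eta.
\end{align*}
Note that $4\delta\le\eta$. Since $\log\Gamma_n=o(n)$, we can fix $K$ so that $k=Km$ satisfies $\log\Gamma_k\le\delta K$.

Let $n=Jk$ and $L=JK$. Only $J$ will tend to infinity. A word $x$ of length $n$ consists of $J$ \emph{segments} $x[j]$ of length $k$, and also of $L$ \emph{blocks} $x_l$ of length $m$. The decoder will use the reference channel
\begin{align}
G(y|x)=\prod_{j=1}^JW^k_{\mu_k}(y[j]\,|\,x[j]),
\end{align}
in which the state is drawn afresh for each segment. By \eqref{eq:chain} and \eqref{eq:dom},
\begin{align}
W^n_\pi(y|x)\le\Gamma_k^J\,G(y|x)\le2^{\delta L}G(y|x)\qquad\text{for every }\pi. \label{eq:restart}
\end{align}
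Applying \eqref{eq:chain} inside the segments also gives
\begin{align}
G(y|x)=\prod_{l=1}^LV_l^{x,y}(y_l|x_l), \label{eq:factor}
\end{align}
where $V_l^{x,y}\in\V_m$ depends only on the first $l-1$ blocks of $x$ and $y$.

\subsection*{The Codebook}
Let $M=\lceil2^{L(h'-5\eta)}\rceil$. Draw, all independently, Bernoulli$(\eta)$ variables $\xi_1,\dots,\xi_J$ and words $X^{(0)},\dots,X^{(M)}$ with i.i.d.\ blocks of law $P$. For $i\in[\![M]\!]$, define
\begin{align}
U_i[j]=\begin{cases}X^{(0)}[j]&\text{if }\xi_j=1,\\ X^{(i)}[j]&\text{if }\xi_j=0.\end{cases}
\end{align}
The segments with $\xi_j=1$ are the \emph{pilots}. Let $\cL$ be the set of blocks outside them. Given $\xi$, the word $U_i$ has law $P^L$. Hence \emph{each single codeword is independent of $\xi$}.

\subsubsection*{Encoding}
Message $i$ is sent as $U_i$. Some messages will be removed below.

\subsubsection*{Decoding}
Define
\begin{align}
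\tau(y)=\frac1\eta\sum_{j:\,\xi_j=1}\log W^k_{\mu_k}\big(y[j]\,\big|\,X^{(0)}[j]\big),\qquad
\iota(x,y)=\sum_{l\in\cL}\log\frac1{P\big([x_l]_{\widetilde V_l^{x,y}}\big)}.
\end{align}
The threshold $\tau(y)\in[-\infty,0]$ is the same for all messages. The decoding set of message $i$ is $\D_i=\D(U_i)$, where
\begin{align}
\D(x)=\big\{y:\ G(y|x)>0,\ \ |\log G(y|x)-\tau(y)|\le\delta L,\ \ \iota(x,y)\ge Lh'\big\}. \label{eq:dec}
\end{align}

\subsection*{Error Analysis}
\begin{lemma}\label{lem:one}
There is $c>0$, independent of $J$, such that $\E\,W^n_{\mu_n}(\D_i^c|U_i)\le4\cdot2^{-2cJ}$ for all $i$.
\end{lemma}

\begin{proof}
Let $Y$ be the output of $W^n_{\mu_n}$ on input $U_i$. The pair $(U_i,Y)$ is independent of $\xi$. By \eqref{eq:restart}, $G(Y|U_i)>0$ almost surely. So the numbers $a_j=\log W^k_{\mu_k}(Y[j]\,|\,U_i[j])$ lie in $[-a,0]$, where $a\ge1$ depends only on the finite matrix $W^k_{\mu_k}$. We have
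\begin{align*}
\tau(Y)-\log G(Y|U_i)=\sum_{j=1}^J\Big(\frac{\xi_j}\eta-1\Big)a_j.
\end{align*}
Given $(U_i,Y)$, the terms are independent and centered, and each ranges over an interval of length at most $a/\eta$. By Hoeffding's inequality, the sum exceeds $\delta L$ in absolute value with probability at most $2e^{-2(\delta K\eta/a)^2J}$.

Next, $|\cL|\ge(1-2\eta)L$ except with probability $e^{-2\eta^2J}$. Fix such a $\xi$, and let $\cF_l$ be generated by the first $l$ blocks of $U_i$ and $Y$. Since the channel is causal, block $l$ of $U_i$ is independent of $\cF_{l-1}$. By \eqref{eq:cnt1}, $\iota(U_i,Y)<Lh'$ has probability at most $e^{-2\eta^2L/b^2}$. Adding the three bounds proves the lemma.
\end{proof}

For the type II error, define
\begin{align}
\Sigma(x,x')=\sum_{y:\ \iota(x,y)\ge Lh'}\sqrt{G(y|x)\,G(y|x')}.
\end{align}

\begin{lemma}\label{lem:two}
For $i\ne j$, $\Pr\big(\Sigma(U_i,U_j)>2\cdot2^{-4\delta L}\big)\le2^{-L(h'-4\eta)}$.
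\end{lemma}

\begin{proof}
Condition on $\xi$, on $X^{(0)}$, and on $U_j=x'$. The blocks of $U_i$ with indices in $\cL$ remain i.i.d.\ with law $P$. For given $x$ and $y$, let
\begin{align*}
p_l=V_l^{x,y}(\cdot|x_l),\qquad p_l'=V_l^{x',y}(\cdot|x_l'),\qquad B_l=B(p_l,p_l').
\end{align*}
Let $T_l=\sqrt{p_lp_l'}/B_l$ if $B_l>0$, and let $T_l$ be uniform otherwise. This probability vector depends only on $x_1,\dots,x_l$ and $y_1,\dots,y_{l-1}$. Thus $T(y|x)=\prod_lT_l(y_l)$ is a causal channel, and \eqref{eq:factor} gives
\begin{align*}
\sqrt{G(y|x)G(y|x')}=T(y|x)\prod_{l=1}^LB_l.
\end{align*}

Let $\cN_l=\{w:\|V_l^{x,y}(\cdot|w)-p_l'\|<\epsilon\}$. This set is determined by the first $l-1$ blocks of $x$ and $y$, and by Lemma~\ref{lem:gap} it lies in one row class of $\widetilde V_l^{x,y}$. Let $F$ be the number of $l\in\cL$ with $x_l\notin\cN_l$. If $F>\beta L$, then \eqref{eq:bhat} gives $\prod_lB_l\le2^{-\beta\epsilon^2L/8}=2^{-4\delta L}$. Consequently,
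\begin{align*}
\Sigma(x,x')\le2^{-4\delta L}+T\big(\iota\ge Lh',\ F\le\beta L\,\big|\,x\big).
\end{align*}
Now feed $U_i$ into $T$. By causality, Lemma~\ref{lem:count} applies to the filtration generated by the input and output blocks. So the last term, at $x=U_i$, has mean at most $2^{-L(h'-3\eta)}$. It exceeds $2^{-\eta L}$ with probability at most $2^{-L(h'-4\eta)}$, and $2^{-\eta L}\le2^{-4\delta L}$.
\end{proof}

Call message $i$ \emph{good} if
\begin{align*}
\phi^n(U_i)\le A,\qquad W^n_{\mu_n}(\D_i^c|U_i)\le2^{-cJ},\qquad\Sigma(U_i,U_j)\le2\cdot2^{-4\delta L}\ \text{ for all }j\ne i.
\end{align*}
The first condition fails with vanishing probability, by the law of large numbers for the i.i.d.\ input blocks. The second fails with probability at most $4\cdot2^{-cJ}$ by Lemma~\ref{lem:one}. The third fails with probability at most $(M-1)2^{-L(h'-4\eta)}\le2^{-\eta L}$ by Lemma~\ref{lem:two}. For large $J$, some realization therefore has at least $M/2$ good messages. Fix it and keep only these messages, with codewords $u_i$.

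For every initial state $s$, \eqref{eq:dom} gives
\begin{align}
W^n_s(\D_i^c|u_i)\le\Gamma_n2^{-cJ}. \label{eq:e1}
\end{align}
If $y\in\D_i\cap\D_j$, then $\log G(y|u_i)$ and $\log G(y|u_j)$ are both within $\delta L$ of $\tau(y)$. Hence $G(y|u_i)\le2^{\delta L}\sqrt{G(y|u_i)G(y|u_j)}$. Also $\iota(u_i,y)\ge Lh'$. Using \eqref{eq:restart}, we obtain
\begin{align}
W^n_s(\D_j|u_i)&\le W^n_s(\D_i^c|u_i)+2^{\delta L}\sum_{y\in\D_i\cap\D_j}G(y|u_i)\nonumber\\
&\le\Gamma_n2^{-cJ}+2^{2\delta L}\,\Sigma(u_i,u_j)\ \le\ \Gamma_n2^{-cJ}+2\cdot2^{-2\delta L}. \label{eq:e2}
\end{align}
Since $J=n/k$ and $\Gamma_n=2^{o(n)}$, both \eqref{eq:e1} and \eqref{eq:e2} decay exponentially in $n$. If the block length is not a multiple of $k$, append copies of $x_\circ$ and ignore their outputs. The rate is at least $(h'-5\eta)/m-o(1)$, and $h'-5\eta\to h$ as $\eta\to0$. This proves the direct part.

\subsection{Converse Proof}\label{sub:conv}
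We apply the argument of \cite{SPBD} to rows instead of codewords. Let $\lambda_1+\lambda_2<1$. The inequalities \eqref{eq:errors} are preserved under mixtures and limits, so they hold for every $V\in\V_n$. If two messages $i\ne j$ had the same row in $V$, then
\begin{align}
1=V(\D_j^c|u_j)+V(\D_j|u_i)\le\lambda_1+\lambda_2<1. \label{eq:conv}
\end{align}
So a uniformly chosen codeword $X^n$ has $H([X^n]_V)=\log M$ for every $V\in\V_n$. It also meets the constraint, and therefore
$\log M\le\mathsf H(\V_n)\le n\mathsf C(\W)$.
Together with the direct part, this shows as well that $\frac1n\mathsf H(\V_n)\to\mathsf C(\W)$. Theorem~\ref{th:main} is proved. \qed

\section{Stationary Channels}\label{sec:stat}
We turn to channels with a fixed law, so that errors are averaged over any hidden randomness. The output alphabet $\Y$ is now an arbitrary measurable space.

\subsection{Coding for Stationary Channels}
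A \emph{stationary channel} assigns to each input in $\X^{\mathbb Z}$ a law on $\Y^{\mathbb Z}$, in such a way that shifting the input shifts the output law. It has \emph{fading input memory} if there are integers $0\le\nu_m=o(m)$ and numbers $\Delta_m\to0$ such that any two inputs that agree at times $1-\nu_m,\dots,m+\nu_m$ induce laws of $(Y_1,\dots,Y_m)$ within total variation distance $\Delta_m$. This is a variant of Pfaffelhuber's condition \cite{P71}. It places no restriction on the dependence between outputs.

A word $x^n$ is preceded and followed by the letter $x_\circ$ forever, and $W^n(\cdot|x^n)$ is the resulting law of $(Y_1,\dots,Y_n)$. Codes and capacity are as in Definition~\ref{def:code}, with $W^n$ in place of $W^n_s$.

For $\gamma\in(0,1)$, let $N_n(\gamma)$ be the largest number of words of cost at most $A$ whose output laws have pairwise total variation distance at least $1-\gamma$. Each pair may thus use its own test, as in Ahlswede's separation codes \cite{A80,AN99}. Put
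\begin{align}
\mathsf S(\gamma)=\limsup_{n\to\infty}\frac1n\log N_n(\gamma).
\end{align}

We call the channel \emph{state-driven} if there is a stationary process $(S_t)$, independent of the input, given which the outputs are independent with laws $W(\cdot|x_t,S_t)$. The process need not be ergodic. Such a channel has fading input memory with $\nu_m=\Delta_m=0$. Let $\pi_0$ be the law of the process, and let $W^m_\pi$ be the channel of $m$ uses when this law is replaced by $\pi$. Put
\begin{align}
\V_m^\gamma=\{W^m_\pi:\ \pi\le\pi_0/\gamma\},\qquad\mathsf C_\gamma=\sup_{m\ge1}\frac1m\mathsf H(\V_m^\gamma).
\end{align}

\subsection{Main Results -- Stationary Channels}
\begin{theorem}\label{th:sep}
Let $\W$ be a stationary channel with a finite input alphabet and fading input memory, and let $A>\min_x\phi(x)$. Every rate below $\mathsf S(\gamma)$ is $(\lambda_1,\lambda_2)$-achievable for all $\lambda_1>0$ and $\lambda_2>\gamma$. Every DI code with $\lambda_1+\lambda_2\le\gamma$ has $M\le N_n(\gamma)$. Hence
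\begin{align}
\CDI(\W)=\lim_{\gamma\downarrow0}\mathsf S(\gamma).
\end{align}
\end{theorem}

\begin{theorem}\label{th:driven}
Let $\W$ be a state-driven channel with a finite input alphabet, and let $A>\min_x\phi(x)$. Every rate below $\mathsf C_\gamma$ is $(\lambda_1,\lambda_2)$-achievable for all $\lambda_1>0$ and $\lambda_2>\gamma$. Every DI code with $\lambda_1+\lambda_2<\gamma$ has $M\le2^{n\mathsf C_\gamma}$. Hence
\begin{align}
\CDI(\W)=\lim_{\gamma\downarrow0}\mathsf C_\gamma.
\end{align}
\end{theorem}

The following consequence is proved in Appendix~\ref{app:gauss}. On the circle $\mathbb T=\mathbb R/\mathbb Z$, we write $|\cdot|$ for Lebesgue measure.

\begin{corollary}[Gaussian channel with quasi-periodic fading]\label{cor:gauss}
Let $\X\subset\mathbb R$ be finite, $\phi(x)=x^2$, and
\begin{align*}
Y_t=g(S_0+t\alpha)\,x_t+\zeta_t.
\end{align*}
Here $\alpha$ is irrational, $S_0$ is uniform on $\mathbb T$, $g:\mathbb T\to[0,\infty)$ is bounded and measurable, and $(\zeta_t)$ is independent white Gaussian noise. Let $\cK$ be the complement of the largest open set on which $g=0$ almost everywhere. Then
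\begin{align}
\CDI(\W)=|\cK|\cdot H^*,\qquad\text{where }H^*=\max_{P:\ \E X^2\le A}H(X).
\end{align}
\end{corollary}

\begin{remark}
Let $|\X|\ge2$, and let $g$ be the indicator of an arc of length $a\in(0,1)$. The state process is ergodic and all rows of $W^n$ are distinct, yet the capacity is only $aH^*$. For $\gamma>1-a$, every $\pi\le\pi_0/\gamma$ gives each position a positive mean gain, so $\mathsf C_\gamma=H^*$. Thus the strong converse fails. If instead $g$ is the indicator of a dense open set of small measure, the signal is absent most of the time, and the DI capacity is still $H^*$.
\end{remark}

\subsection{From Pairwise Tests to Identification}
The next lemma concerns arbitrary distributions. Its first step is the pinning, or correlation rounding, argument of Montanari \cite{M08} and of Raghavendra and Tan \cite{RT12}. Its second step uses the fact that, among well-separated vectors of equal norm, each is separated from all the others by one hyperplane. This fact also underlies convexified packing \cite{AMST} and the projection tests of \cite{CDBW2}.

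\begin{lemma}\label{lem:pin}
For a finite set $\Z$ and $\delta,\lambda\in(0,1)$, there are constants $r$ and $c$ such that the following holds for every $L$. Each distribution $Q$ of $(Z_1,\dots,Z_L)\in\Z^L$ can be given a set $\cI\subseteq[\![L]\!]$ with $|\cI|\le r$, a set $\D(Q)\subseteq\Z^L$, and one of at most $c(L+1)^r$ labels, so that:
\begin{enumerate}
\item $Q(\D(Q))\ge1-\lambda$.
\item If $Q$ and $Q'$ have the same label, they have the same $\cI$. Their laws of $\Theta=Z_{\cI}$ have the same support and are within total variation distance $\lambda$. Moreover,
\begin{align}
Q'(\D(Q))\le\lambda+Q'(\Theta\in\cE),\qquad
\cE=\Big\{\theta:\ \sum_{l=1}^L\|q_l^\theta-q_l'^{\,\theta}\|^2<6\delta L\Big\}. \label{eq:pin}
\end{align}
Here $\theta$ ranges over the common support, and $q_l^\theta$, $q_l'^{\,\theta}$ are the laws of $Z_l$ given $\Theta=\theta$ under $Q$, $Q'$.
\end{enumerate}
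\end{lemma}

\begin{proof}
Let $\kappa=\lambda^2\delta^4$ and $r=\lceil\kappa^{-1}\log|\Z|\rceil$. Start with $\cI=\emptyset$. As long as some $l'$ satisfies $\sum_lI(Z_l;Z_{l'}|Z_\cI)>\kappa L$, add it to $\cI$. Each step lowers $\sum_lH(Z_l|Z_\cI)\in[0,L\log|\Z|]$ by more than $\kappa L$. So the process stops with $|\cI|\le r$ and $\sum_{l,l'}I(Z_l;Z_{l'}|\Theta)\le\kappa L^2$.

Consider any functions $f_l(\Theta,Z_l)$ with values in $[0,1]$. Given $\Theta$, the covariance of $f_l$ and $f_{l'}$ is at most the total variation distance between the law of $(Z_l,Z_{l'})$ and the product of its marginals. The inequalities of Pinsker and Jensen give
\begin{align*}
\E\operatorname{Var}\Big(\sum_lf_l\,\Big|\,\Theta\Big)\le\sum_{l,l'}\sqrt{I(Z_l;Z_{l'}|\Theta)}\le\sqrt\kappa\,L^2.
\end{align*}
By Chebyshev's inequality,
\begin{align}
Q\Big(\Big|\sum_lf_l-\E\Big(\sum_lf_l\,\Big|\,\Theta\Big)\Big|\ge\delta L\Big)\le\lambda. \label{eq:cheb}
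\end{align}

Put $e_Q(\theta)=\sum_l\|q_l^\theta\|^2\in[0,L]$. The label of $Q$ consists of $\cI$, the support of $\Theta$, and, for each $\theta$ in the support, the integers $\lfloor e_Q(\theta)/(2\delta L)\rfloor$ and $\lfloor Q(\Theta=\theta)|\Z|^r/\lambda\rfloor$. There are at most $(L+1)^r$ choices of $\cI$, and a bounded number of choices for the rest. Equal labels imply the stated closeness of the laws of $\Theta$.

Let $\D(Q)$ consist of the $z$ for which $\theta=z_\cI$ is in the support and
\begin{align*}
\sum_lq_l^\theta(z_l)>e_Q(\theta)-\delta L.
\end{align*}
Under $Q$, the left side has conditional mean $e_Q(\theta)$, so \eqref{eq:cheb} proves the first claim. Under $Q'$ with the same label, and for $\theta\notin\cE$, its conditional mean is
\begin{align*}
\sum_l\langle q_l^\theta,q_l'^{\,\theta}\rangle=\frac12\Big(e_Q(\theta)+e_{Q'}(\theta)-\sum_l\|q_l^\theta-q_l'^{\,\theta}\|^2\Big)\le e_Q(\theta)-2\delta L.
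\end{align*}
Applying \eqref{eq:cheb} to $Q'$ proves \eqref{eq:pin}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sep}}
In a DI code, the set $\D_i$ shows that the output laws of $u_i$ and $u_j$ are at distance at least $1-\lambda_1-\lambda_2$. This is the converse. For the direct part, let $0<R<\mathsf S(\gamma)$, and choose $\lambda\in(0,1)$ with $\lambda\le\lambda_1$ and $\lambda+\frac{\gamma+3\lambda}{1-\lambda}\le\lambda_2$.

\subsubsection*{Codebook construction}
Choose $m$ with $\Delta_m\le\lambda$ and $\log N_m(\gamma)>R(m+\nu_m)$. Let $\mathcal A$ be a set of words attaining $N_m(\gamma)$. For distinct $w,w'\in\mathcal A$, there is a set $\cB_{ww'}$ with
\begin{align}
W^m(\cB_{ww'}^c|w)+W^m(\cB_{ww'}|w')\le\gamma. \label{eq:pair}
\end{align}
Let $\Z$ be the finite partition generated by these sets. By the Gilbert--Varshamov bound, there are $\beta\in(0,1)$ and $R'>R$ such that, for all large $L$, some code in $\mathcal A^L$ has minimum Hamming distance at least $\beta L$ and at least $2^{R'L(m+\nu_m)}$ words.

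\subsubsection*{Encoding and decoding}
Send each block followed by $\nu_m$ copies of $x_\circ$. This meets the constraint. Let $Z_l$ be the quantized output of block $l$, and let $Q_u$ be the law of $(Z_1,\dots,Z_L)$ for the codeword $u$. By stationarity and the choice of $m$, the law of $Z_l$ is within total variation distance $\lambda$ of the quantized version of $W^m(\cdot|u_l)$.

Apply Lemma~\ref{lem:pin} with $\delta=\beta\lambda^2/(6|\Z|)$. Keep the codewords with the most frequent label, and use the decoding sets $\D(Q_u)$. Only a polynomial factor is lost. Padding with $x_\circ$ therefore gives rate at least $R$ at all large block lengths.

\subsubsection*{Error analysis}
The type I error is at most $\lambda$. Let $Q=Q_u$ and $Q'=Q_{u'}$ for two remaining codewords. Let $\Lambda=\{l:u_l\ne u_l'\}$ and $\cB_l=\cB_{u_lu_l'}$, and put
\begin{align*}
a(\theta)=\frac1{|\Lambda|}\sum_{l\in\Lambda}q_l^\theta(\cB_l^c),\qquad a'(\theta)=\frac1{|\Lambda|}\sum_{l\in\Lambda}q_l'^{\,\theta}(\cB_l).
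\end{align*}
By \eqref{eq:pair}, $\E_Qa+\E_{Q'}a'\le\gamma+2\lambda$. The two laws of $\Theta$ are within $\lambda$, so $\E_{Q'}(a+a')\le\gamma+3\lambda$. For $\theta\in\cE$, the Cauchy--Schwarz inequality and $|\Lambda|\ge\beta L$ give
\begin{align*}
1-a(\theta)-a'(\theta)\le\frac{\sqrt{|\Z|}}{|\Lambda|}\sum_{l\in\Lambda}\|q_l^\theta-q_l'^{\,\theta}\|\le\sqrt{\frac{6\delta|\Z|}{\beta}}=\lambda.
\end{align*}
By Markov's inequality, $Q'(\Theta\in\cE)\le\frac{\gamma+3\lambda}{1-\lambda}$. By \eqref{eq:pin}, the type II error is at most $\lambda_2$. \qed

\subsection{Proof of Theorem~\ref{th:driven}}
On every $V\in\V_n^\gamma$, a DI code has errors at most $\lambda_1/\gamma$ and $\lambda_2/\gamma$. If $\lambda_1+\lambda_2<\gamma$, the argument of \eqref{eq:conv} gives $\log M\le\mathsf H(\V_n^\gamma)\le n\mathsf C_\gamma$.

For the direct part, fix $m$. The probability densities bounded by $1/\gamma$ form a weakly compact subset of $L^2(\pi_0)$, and $W^m_\pi(\cB|w)$ is a continuous linear function of the density. So Lemma~\ref{lem:gap} applies to $\V=\V_m^\gamma$. Let $\Z$ and $\epsilon$ be its quantizer and constant. Fix $P$ with $\E\phi^m(X^m)<A$, and use the notation \eqref{eq:par}, with $h>0$. Take $r$ from Lemma~\ref{lem:pin}, with $\delta=\beta\epsilon^2/7$ and $\lambda=\min\{\frac12,\lambda_1,\lambda_2-\gamma\}$. Let $Z_l$ be the quantized output of the $l$th block of length $m$.

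\subsubsection*{Codebook construction}
Consider all triples $\omega=(\cI,v,\cE)$ in which $\cI\subseteq[\![L]\!]$ has at most $r$ elements, $v$ specifies the input blocks on $\cI$, and $\cE\subseteq\Z^\cI$ has probability at least $\gamma$ under $v$. Their number is polynomial in $L$.

Conditioning on $Z_\cI\in\cE$ multiplies $\pi_0$ by a density bounded by $1/\gamma$. Outputs are independent given the states, and $\pi_0$ is stationary. Hence, for $l\notin\cI$, the conditional channel of block $l$ is some $V_l^\omega\in\V_m^\gamma$ that depends only on $\omega$ and $l$. For $l\in\cI$, put $V_l^\omega=W^m$.

Draw $M=\lceil2^{L(h-5\eta)}\rceil$ independent words $U_i\sim P^L$. Call $i$ good if $U_i$ meets the constraint and, for all $\omega$ and $j\ne i$,
\begin{align}
\big\|\widehat V_l^\omega(\cdot|U_{i,l})-\widehat V_l^\omega(\cdot|U_{j,l})\big\|\ge\epsilon\quad\text{for more than $\beta L$ indices }l. \label{eq:far}
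\end{align}
Apply Lemma~\ref{lem:count} to the blocks of $U_i$ and the channels $\widetilde V_l^\omega$, with $\cL=[\![L]\!]$ and $h'=h-\eta$. By \eqref{eq:cnt1}, $\iota\ge Lh'$ holds for all $\omega$ simultaneously, with probability tending to one. Given $U_j$, let $\cN_l$ be the set of words whose row in $\widehat V_l^\omega$ is at distance less than $\epsilon$ from that of $U_{j,l}$. By Lemma~\ref{lem:gap} and \eqref{eq:cnt2}, for each $\omega$ and $j$, the probability that $\iota\ge Lh'$ while \eqref{eq:far} fails is at most $2^{-L(h-4\eta)}$. By the union bound, $i$ is good with probability tending to one.

Fix a realization with at least $M/2$ good words. Apply Lemma~\ref{lem:pin} to their quantized output laws $Q_u$. Keep a largest subset with a common label and a common input $v$ on $\cI$, and use the decoding sets $\D(Q_u)$. Again only a polynomial factor is lost.

\subsubsection*{Error analysis}
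The type I error is at most $\lambda$. For two remaining words $u,u'$, the law of $\Theta$ is the same. Suppose that the set $\cE$ in \eqref{eq:pin} had probability at least $\gamma$. Then $\omega=(\cI,v,\cE)$ would be one of the triples above. Averaging over $\theta\in\cE$ and using convexity would give
\begin{align*}
\sum_{l\notin\cI}\big\|\widehat V_l^\omega(\cdot|u_l)-\widehat V_l^\omega(\cdot|u_l')\big\|^2<6\delta L=\tfrac67\beta\epsilon^2L.
\end{align*}
By \eqref{eq:far}, the left side is at least $(\beta L-r)\epsilon^2$, a contradiction for large $L$. So the type II error is at most $\lambda+\gamma\le\lambda_2$. After padding with $x_\circ$, the rate is at least $(h-5\eta)/m-o(1)$ at all block lengths. Let $\eta\to0$ and optimize over $P$ and $m$. \qed

\section{Summary and Discussion}
The formula of \cite{SPBD} expresses the DI capacity of a DMC as the entropy of a row of its matrix. We have shown that this description extends to dominated state channels with finite alphabets and to state-driven stationary channels with a finite input alphabet. One has to pass to blocks and take the least favorable distribution of the hidden state. For stationary channels with a finite input alphabet and fading input memory, one test per message achieves the same capacity as one test per pair of messages.

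The two settings differ in their dependence on the errors. An unknown initial state leads to a strong converse. For a random state process, the achievable rate can grow with $\lambda_2$. Theorems~\ref{th:sep} and~\ref{th:driven} determine this dependence in the limit $\lambda_1\to0$, at every continuity point of $\mathsf S(\cdot)$ and $\mathsf C_{(\cdot)}$, respectively.

We have not determined the best rate for a general pair $(\lambda_1,\lambda_2)$ in the stationary setting, nor the capacity of a general finite-state channel with a known initial state. Arbitrarily varying channels are in general not dominated, and their DI capacity includes the zero-error capacity as a special case \cite{AN99}.

\appendices
\section{Proof of Lemma~\ref{lem:dom}}\label{app:dom}
For a single channel, take $\mu_n$ uniform and $\Gamma_n=|\cS|$.

For a family, each kernel $W_\theta$ has $D=d^2|\X||\Y|$ entries. Given the input and the initial state, the probability of an output word together with a state path is a monomial in these entries. Its exponent vector $e$ lies in $\{0,\dots,n\}^D$. For each $e$, choose a member $\theta_e$ at which the monomial is at least half its supremum over the family. Summing over state paths gives
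\begin{align*}
W^n_{(\theta,s)}(y^n|x^n)\le2\sum_eW^n_{(\theta_e,s)}(y^n|x^n).
\end{align*}
Let $\mu_n$ be the law of $(\theta_e,s)$ for uniform $e$ and $s$. Then \eqref{eq:dom} holds with $\Gamma_n=2d(n+1)^D$. \qed

\section{Proof of Corollary~\ref{cor:comp}}\label{app:comp}
Here $\V_m$ is the convex hull of $\{V^{\otimes m}:V\in\V\}$. Let $\bar X$ have the average of the marginal laws of $X^m$. By subadditivity and concavity of entropy, $H([X^m]_{V^{\otimes m}})\le mH([\bar X]_V)$. This gives the upper bound.

For the lower bound, note that distinct rows stay distinct under small perturbations. By compactness, there is $\rho>0$ such that every stochastic matrix within Euclidean distance $\rho$ of $\V$ has a row partition refining that of some member of $\V$. Choose an integer $r\ge|\X|/\rho^2$. Let the input begin with $r$ copies of each letter, and continue with i.i.d.\ copies of $X$, where $\E\phi(X)<A$. This meets the constraint for large $m$.

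Regard an element of $\V_m$ as $V^{\otimes m}$ with a random $V\in\V$. The empirical estimate of $V$ from the prefix has mean squared error at most $|\X|/r$, and the conditional mean does at least as well. So some output of the prefix, of positive probability, yields a conditional mean $\bar V$ within $\rho$ of $\V$. Given this output, each later output $Y_t$ has law $\bar V(\cdot|x_t)$. The row of the whole word therefore determines $[x_t]_{\bar V}$ for every later $t$, and its entropy is at least $(m-r|\X|)\min_{V\in\V}H([X]_V)$. Divide by $m$ and let $m\to\infty$. \qed

\section{Proof of Proposition~\ref{prop:und}}\label{app:und}
We use the following result \cite{KBS,CHK}. No algorithm decides whether given $3\times3$ matrices $M_1,\dots,M_r$, $r\ge2$, with nonnegative integer entries are \emph{free}, meaning that distinct nonempty words $w$ have distinct products $M_w$.

Choose a rational $\kappa>0$ such that all row sums of all $\kappa M_a$ are below one. Complete $\kappa M_a$ to a stochastic $4\times4$ matrix $T_a$ with an absorbing fourth state. For words of equal length, $T_w=T_{w'}$ if and only if $M_w=M_{w'}$.

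Let $\X=[\![r]\!]\cup\{\#\}$. On input $a\in[\![r]\!]$, the state moves according to $T_a$ and the output is a blank. On input $\#$, the new state is uniform, and the output is the pair formed by the old and the new state.

Suppose that the matrices are free. For every $\pi$, the row of a word that begins and ends with $\#$ determines the positions of $\#$. It also determines the matrix $T_w$ for each subword $w$ between two consecutive such positions. So it determines the word. Hence $\mathsf H(\V_m)\ge(m-2)\log|\X|$, and $\CDI(\W)=\log|\X|$.

Suppose instead that $M_u=M_v$ with $u\ne v$. Since $r\ge2$, there is a letter $a$ with $uav\ne vau$. These two words have the same length $\ell$ and the same product. Replacing one by the other inside an input does not change its row. So the lexicographically first word of each row class does not contain the later of the two as a subword. There are thus at most $(|\X|^\ell-1)^{\lfloor m/\ell\rfloor}|\X|^\ell$ classes. By Theorem~\ref{th:main}, $\CDI(\W)\le\frac1\ell\log(|\X|^\ell-1)<\log|\X|$. \qed

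\section{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}
The state process is $S_t=S_0+t\alpha$. A law $\pi\le\pi_0/\gamma$ corresponds to a density $f\le1/\gamma$ of $S_0$. Put $g_f(u)=\int f(s)g(s+u)\,ds$. The mean of $Y_t$ is $g_f(t\alpha)x_t$, and the gain at time $t$ vanishes almost surely if $g_f(t\alpha)=0$. So two words have the same row exactly when they agree at all $t$ with $g_f(t\alpha)>0$.

\subsubsection*{Upper bound}
Let $f$ be uniform on $[u,u+\gamma]$. Then $g_f(t\alpha)>0$ implies $u+t\alpha\in\cK-[0,\gamma]$. Bound the minimum over $f$ by the average over uniform $u$. For every admissible input law, this gives
\begin{align*}
\min_{V\in\V_m^\gamma}H([X^m]_V)\le\big|\cK-[0,\gamma]\big|\sum_{t=1}^mH(X_t)\le m\,\big|\cK-[0,\gamma]\big|\,H^*.
\end{align*}
Since $\cK$ is closed, $|\cK-[0,\gamma]|\to|\cK|$ as $\gamma\downarrow0$.

\subsubsection*{Lower bound}
We first show that $|\{g_f>0\}|\ge|\cK|$ for every $f$. Let $\cN=\{g_f=0\}$ and $\cF=\{f>0\}$. The convolution $\chi=\mathbf 1_\cN*\mathbf 1_\cF$ is continuous, and
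\begin{align*}
\int g\chi=\int_\cN\int_\cF g(s+u)\,ds\,du=0.
\end{align*}
So the open set $\{\chi>0\}$ is disjoint from $\cK$. Fix a Lebesgue density point $s$ of $\cF$. Then $\chi(s+u)>0$ for every density point $u$ of $\cN$. Hence $|\cN|\le1-|\cK|$.

Now fix $\gamma$ and $\eta>0$. The functions $g_f$ are uniformly bounded, and they are equicontinuous because $f\le1/\gamma$ and translation is continuous in $L^1(\mathbb T)$. By weak compactness of the set of densities, they form a closed, hence compact, set in the uniform norm. For each $f$, choose $c_f>0$ so that the open set $\mathcal O_f=\{g_f>c_f\}$ has measure at least $|\cK|-\eta$. Every function within uniform distance $c_f$ of $g_f$ is positive on $\mathcal O_f$. By compactness, there are finitely many of these open sets such that each $g_f$ is positive on one of them.

By Weyl's equidistribution theorem, for large $m$ each of these sets contains at least $(|\cK|-2\eta)m$ of the points $\alpha,2\alpha,\dots,m\alpha$. An i.i.d.\ input attaining $H^*$ then gives $\mathsf H(\V_m^\gamma)\ge m(|\cK|-2\eta)H^*$. Thus $\mathsf C_\gamma\ge|\cK|H^*$ for every $\gamma$, and Theorem~\ref{th:driven} completes the proof. \qed

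\end{document}
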